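# Monotone Behavior of the Heavy Ball Method after Exponential Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective values of the Heavy Ball method oscillate. We ask how strongly they must be smoothed by an exponential moving average to become monotone. For a stable linear difference equation with roots $|z_1|\ge\dots\ge|z_n|$, the threshold for the smoothing factor is $\max_{m\ge2}|z_1\cdots z_m|^{2/(m-1)}$. For the Heavy Ball method with momentum $\beta$ on a quadratic function it equals $\beta^2$ for every stable step size $\alpha$. Under any prescribed bound on the threshold, the fastest stationary method of any order on quadratics is a Heavy Ball method, and it is unique. For $L$-smooth, possibly non-convex functions we find the exact threshold in the whole classical range $\alpha L\le2(1-\beta)$, where it runs from $\beta^2$ to $\beta$. The results give a test for wrong parameters that uses only function values.

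## 1 Introduction

Consider the real difference equation
$$x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0,\qquad k\ge n, \tag{1}$$
with initial conditions $x^{(0)}=(x_0,\dots,x_{n-1})$. Even if it is stable, its solutions may oscillate and have large peaks [2]. Danilova, Kulakova and Polyak [1] used this to explain the non-monotone behavior of the Heavy Ball method [3]
$$x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad \alpha>0,\quad 0\le\beta<1. \tag{2}$$
They pointed out that a natural increase of $f$ has to be distinguished from a mistake in the parameters, and they proposed to monitor a Lyapunov function. That function contains the Lipschitz constant $L$ of the gradient. It also requires $\alpha L\le1-\beta^2$, which excludes the accelerated choice of parameters.

An oscillating sequence $\varphi_k$ is usually inspected through its exponential moving average
$$S_{k+1}=\theta S_k+(1-\theta)\varphi_k,\qquad 0\le\theta<1, \tag{3}$$
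which remembers about $1/(1-\theta)$ values. Our question is the following. *What is the smallest factor $\theta$ that makes the smoothed objective monotone, and which method is the fastest for a given $\theta$?* The peak measures the height of the non-monotone behavior, while this threshold measures its duration.

We are not aware of earlier work on this question. Transient peaks were estimated further in [4], and they can be reduced by averaging the iterates [5] or by restarts [6]. Here the iterates are left unchanged. Zhang and Hager [7] enforce the decrease of an average of function values by a line search. We show that (2) has such a property without one. The worst-case rates and the convergence region of (2) on strongly convex functions are now well understood [8–10], but these results do not describe the monotonicity of the objective. The origins of the tools we use are indicated where they appear.

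Section 2 gives the threshold for equation (1). Section 3 treats quadratic functions and proves the optimality of the Heavy Ball method. Section 4 constructs a Lyapunov function, finds the threshold for smooth non-convex functions and describes the test. Section 5 lists what remains open.

## 2 Smoothing threshold for difference equations

In (3) we have $S_{k+1}\le S_k$ if and only if $\varphi_k\le S_k$. Induction gives
$$S_N-\varphi_N=\theta^N(S_0-\varphi_0)+\sum_{k=0}^{N-1}\theta^{N-1-k}(\varphi_k-\varphi_{k+1}). \tag{4}$$

Suppose that some numbers $K_k\ge0$ satisfy
$$\varphi_{k+1}+K_{k+1}\le\varphi_k+\theta K_k. \tag{5}$$
Then $S_0\ge\varphi_0+K_0$ implies $S_k\ge\varphi_k+K_k$ for all $k$, so $S_k$ is non-increasing. Conversely, a non-increasing $S_k$ gives (5) with $K_k=S_k-\varphi_k$. Hence monotonicity is preserved when $\theta$ is increased and $S_0$ is kept fixed.

If (5) holds with equality for $k<N$, with a factor $\bar\theta>\theta$ in place of $\theta$, then (4) gives
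$$S_N-\varphi_N\le\theta^N(S_0-\varphi_0)+K_N-(\bar\theta-\theta)K_{N-1}. \tag{6}$$

Call $\theta\in(0,1)$ *admissible for* (1) if there is a constant $c$ such that, for every solution, the average (3) of $\varphi_k=x_k^2$ with $S_0=c\|x^{(0)}\|^2$ is non-increasing. The constant $c$ absorbs the initial peak.

**Theorem 1.** *Let $n\ge2$, and let the characteristic roots of (1), listed with multiplicity, satisfy $1>|z_1|\ge\dots\ge|z_n|$. Put*
$$\theta^*=\max_{2\le m\le n}|z_1\cdots z_m|^{2/(m-1)}.$$
*Every $\theta>\theta^*$ is admissible, and no $\theta<\theta^*$ is admissible.*

*Proof.* We use an all-pass filter, as in the classical theory of linear prediction. Let $J=\{i:|z_i|^2>\theta\}$ and $M=\prod_{i\in J}(|z_i|^2/\theta)$. Then
$$\theta M=\max_{0\le m\le n}\theta^{1-m}|z_1\cdots z_m|^2 .$$
The terms with $m=0,1$ are less than $1$. So $\theta M<1$ for $\theta>\theta^*$, and $\theta M>1$ for $\theta<\theta^*$. Define
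$$\Psi(t)=\prod_{i\in J}\frac{1-z_it}{1-\theta t/\bar z_i}=1-\sum_{j\ge1}\psi_jt^j .$$
The coefficients $\psi_j$ are real. The function $\Psi$ is analytic in the closed disc $|t|\le\theta^{-1/2}$, and $|\Psi|^2=M$ on its boundary. By Parseval's identity,
$$\sum_{j\ge1}\psi_j^2\theta^{-j}=M-1. \tag{7}$$
We will also use the explicit form
$$S_k=c\,\theta^k\|x^{(0)}\|^2+(1-\theta)\sum_{j=1}^k\theta^{j-1}x_{k-j}^2. \tag{8}$$

Let $\theta>\theta^*$. After decreasing $\theta$ slightly, we may assume that no root has $|z_i|^2=\theta$. The generating function of a solution is $X(t)=R(t)/\prod_i(1-z_it)$, where the polynomial $R$ depends linearly on $x^{(0)}$. Thus $\Psi(t)X(t)=\sum\varepsilon_kt^k$ has no poles in the closed disc above. Cauchy's estimate gives $\varepsilon_k^2\le C\theta^k\|x^{(0)}\|^2$, with $C$ independent of the solution. Since
$$x_k=\varepsilon_k+\sum_{j=1}^k\psi_jx_{k-j},$$
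the Cauchy–Schwarz inequality, (7) and (8) yield
$$x_k^2\le\Big(\frac Cc+\frac{\theta(M-1)}{1-\theta}\Big)S_k .$$
The second fraction is less than $1$. Hence $x_k^2\le S_k$ for all $k$ if $c$ is large.

Now let $\theta<\theta^*$. Since $\Psi(\infty)=M$, the rational function
$$M-\Psi(t/\theta)=\sum_{j\ge0}y_jt^j$$
vanishes at infinity. Its denominator is $\prod_{i\in J}(1-t/\bar z_i)$. By partial fractions, for every $N\ge n$ the reversed sequence $x_k=y_{N-k}$, $0\le k\le N$, is the beginning of a real solution of (1).

We have $y_0=M-1$, and $\sum_{j\ge1}\theta^jy_j^2=M-1$ by (7). In particular $\theta^N\|x^{(0)}\|^2\to0$ as $N\to\infty$. For any fixed $c$, formula (8) gives
$$S_N\to\frac{1-\theta}{\theta}(M-1)<(M-1)^2=x_N^2 .$$
So $S_{N+1}>S_N$ for large $N$. ∎

For $n$ equal roots of modulus $\rho$ we get $\theta^*=\rho^{2n/(n-1)}$. For second-order equations $\theta^*=a_2^2$ throughout the stability triangle, regardless of $a_1$.

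## 3 Analysis of the quadratic case

### 3.1 The Heavy Ball method

We run (2) for $k\ge0$ from arbitrary $x_{-1},x_0$ and write
$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad d_k=x_{k+1}-x_k,\quad s_k=d_k+d_{k-1},\quad b=2(1+\beta).$$
For any differentiable $f$, the relation $\alpha g_k=\beta d_{k-1}-d_k$ gives
$$\alpha g_k=\beta s_k-\tfrac b2d_k,\qquad \alpha g_{k+1}=\tfrac b2d_k-s_{k+1}. \tag{9}$$

In this section $f(x)=\frac12(Ax,x)$, where $A$ is symmetric with spectrum in $[\mu,L]$ and $0<\mu<L$. Shifts of $x$ and $f$ reduce any strongly convex quadratic function to this form. The method is stable on this class exactly when $\alpha L<b$. With $\kappa=L/\mu$, its best rate is
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
attained at $\beta=q^2$, $\alpha=b/(L+\mu)$ [3].

### 3.2 The smoothed objective

Each eigencoordinate satisfies a second-order equation with $a_2=\beta$, so its threshold is $\beta^2$. At the threshold itself the average has a closed form.

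**Theorem 2.** *Let $\alpha L<b$, $G=bI-\alpha A$ and $K_k=\frac1{2\alpha}(G^{-1}s_k,s_k)$.*

*(a) For $\theta=\beta^2$ and $S_0=f_0+K_0$, the average of $f_k$ equals $S_k=f_k+K_k$ and is non-increasing.*

*(b) Let $f(x)=\lambda x^2/2$ be scalar, where $1+\beta-\alpha\lambda=2\sqrt\beta\cos\omega$ and $\omega/\pi$ is irrational. If $\theta<\beta^2$, then $S_k$ increases infinitely often, for every nonzero trajectory and every $S_0$.*

*Proof.* By (9),
$$s_{k+1}+\beta s_k=Gd_k,\qquad s_{k+1}-\beta s_k=-\alpha(g_k+g_{k+1}).$$
Therefore
$$K_{k+1}-\beta^2K_k=\frac1{2\alpha}\big(G^{-1}(s_{k+1}+\beta s_k),\,s_{k+1}-\beta s_k\big)=-\tfrac12(d_k,g_k+g_{k+1})=f_k-f_{k+1}.$$
This is (5) with equality, and $K_k\ge0$. Part (a) follows.

In (b) we have $K_k=C\beta^k\sin^2(k\omega+\omega_0)$ with $C>0$. Along a subsequence, $K_N/\beta^N\to0$ while $K_{N-1}/\beta^N$ has a positive limit. Since $\theta<\beta$, the right-hand side of (6) with $\bar\theta=\beta^2$ is eventually negative along this subsequence. ∎

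For the standard start $x_{-1}=x_0$ we have $K_0\le\frac{\alpha L}{b-\alpha L}f_0$. With the optimal parameters this gives $f_k\le(\kappa+1)f_0$, which has the order of the peak found in [1].

### 3.3 Speed versus smoothing

Can a method with more memory be faster and need no more smoothing? Consider all stationary methods
$$x_{k+1}=\sum_{j=0}^{n-1}\big(\beta_jx_{k-j}-\alpha_j\nabla f(x_{k-j})\big),\qquad\sum_j\beta_j=1, \tag{10}$$
of any order $n\ge2$ with real coefficients. On quadratic functions this class includes Nesterov's method with constant parameters and the triple momentum method.

The characteristic polynomial for an eigenvalue $\lambda$ is $p_\lambda=P+\lambda Q$, where
$$P(z)=z^n-\sum_j\beta_jz^{n-1-j},\qquad Q(z)=\sum_j\alpha_jz^{n-1-j}.$$
Let $\rho$ be the largest modulus of a root of $p_\lambda$ over $\lambda\in[\mu,L]$. We call the method convergent if $\rho<1$. Its *threshold* $\Theta$ is then the supremum of $\theta^*(p_\lambda)$ over the same interval. By Theorem 1, applied to each eigencoordinate, every $\theta>\Theta$ makes the smoothed objective monotone on each quadratic function of the class. Every $\theta\in(0,\Theta)$ fails on one of them.

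For $0\le\beta\le q^2$, let $\rho_\beta\in[\sqrt\beta,1)$ be the larger solution of
$$\rho+\frac\beta\rho=(1+\beta)\frac{\kappa-1}{\kappa+1}. \tag{11}$$
The Heavy Ball method with $\alpha=2(1+\beta)/(L+\mu)$ has rate $\rho_\beta$ and threshold $\beta^2$. This family joins the gradient method to Polyak's optimal tuning.

**Theorem 3.** *Let $0\le\beta\le q^2$. Every convergent method (10) with $\Theta\le\beta^2$ has $\rho\ge\rho_\beta$. Equality is possible only if*
$$\frac{P(z)}{Q(z)}=\frac{(z-1)(z-\beta)}{\alpha z},\qquad\alpha=\frac{2(1+\beta)}{L+\mu},$$
*that is, only for the Heavy Ball method, up to a common factor of $P$ and $Q$. Moreover, every convergent method (10) satisfies*
$$\frac1{1-\rho}\cdot\frac1{1-\Theta}\ \ge\ \frac{\kappa+1}{16}. \tag{12}$$

*Proof.* Suppose that $\Theta\le\beta^2$ and $\rho\le\rho_\beta$. A non-real root $z$ of $p_\lambda$ comes with its conjugate, so $|z|^4\le|z_1z_2|^2\le\Theta\le\beta^2$. Hence, for $\lambda\in[\mu,L]$, all roots lie in a disc with two spikes,
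$$\Gamma=\{|z|\le\sqrt\beta\}\cup[-\rho_\beta,\rho_\beta].$$

Let $\Omega$ be the complement of $\Gamma$ in the Riemann sphere $\widehat{\mathbb C}$. The rational function $\Lambda=-P/Q$ then maps $\Omega$ into $\widehat{\mathbb C}\setminus[\mu,L]$. We have $\Lambda(\infty)=\infty$. Also $\Lambda(1)=0$, because $P(1)=0$ and $\lambda Q(1)=p_\lambda(1)\ne0$.

The Heavy Ball method corresponds to the Joukowski map
$$\Lambda_0(z)=\frac{1+\beta-z-\beta/z}{\alpha}.$$
The function $z+\beta/z$ maps $\{|z|>\sqrt\beta\}\cup\{\infty\}$ conformally onto the complement of $[-2\sqrt\beta,2\sqrt\beta]$. By (11), $\Lambda_0$ therefore maps $\Omega$ conformally *onto* $\widehat{\mathbb C}\setminus[\mu,L]$. In particular, $\Omega$ is conformally equivalent to a disc.

Thus $\Lambda_0^{-1}\circ\Lambda$ is a holomorphic self-map of $\Omega$ with two fixed points, $1$ and $\infty$. By the Schwarz lemma it is the identity, so $\Lambda=\Lambda_0$. Since $\Lambda_0(\rho_\beta)=\mu$, the number $\rho_\beta$ is a root of $p_\mu$, and $\rho=\rho_\beta$. This proves the first two claims.

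For $\beta=q^2$ the set $\Gamma$ is the disc of radius $q$. The same argument then gives $\rho\ge q$, with the same case of equality, without any assumption on $\Theta$. So every convergent method has $\rho\ge\rho_\beta$ for $\beta=\min\{\sqrt\Theta,q^2\}$. By (11),
$$(1-\rho_\beta)\Big(1-\frac\beta{\rho_\beta}\Big)=\frac{2(1+\beta)}{\kappa+1}\le\frac4{\kappa+1}.$$
Finally, $1-\beta/\rho_\beta\ge1-\sqrt\beta\ge(1-\beta^2)/4\ge(1-\Theta)/4$, which gives (12). ∎

The constant $16$ is asymptotically attained by Polyak's tuning as $\kappa\to\infty$. The unconstrained bound $\rho\ge q$ is classical. Its proof by conformal mapping comes from the gain margin problem of robust control and was brought to optimization in [11, 12]. Theorem 1 lets us replace the disc used there by $\Gamma$, and this identifies the whole Heavy Ball family as extremal.

## 4 Smoothed objective as a Lyapunov function

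We now turn to non-quadratic functions, without assuming convexity.

### 4.1 Construction of the Lyapunov function

**Continuous case.** For $\ddot x+a\dot x+\nabla f(x)=0$, the energy $V=f(x)+\frac12\|\dot x\|^2$ satisfies
$$\dot V=-a\|\dot x\|^2=2a\,\big(f(x)-V\big).$$
So the energy is itself an exponential moving average of the objective, for every $f$. The rate $2a$ is the counterpart of the factor $\beta^2$.

**Discrete case.** Here a varying curvature forces a larger factor. Assume that for some $\ell<L$ and all $x,y$,
$$\tfrac\ell2\|y-x\|^2\le f(y)-f(x)-(\nabla f(x),y-x)\le\tfrac L2\|y-x\|^2. \tag{13}$$
An $L$-smooth function satisfies (13) with $\ell=-L$, and with $\ell=0$ if it is convex.

**Theorem 4.** *Assume (13) and $\alpha L<b$. Put*
$$B=b-\alpha L,\qquad D=b-\alpha\ell,\qquad\bar\theta=\beta^2\frac DB,\qquad K_k=\frac{\|s_k\|^2}{2\alpha D}.$$
*Then $f_{k+1}+K_{k+1}\le f_k+\bar\theta K_k$. In particular, if $\bar\theta\le1$, then $V_k=f_k+K_k$ is non-increasing. If $\bar\theta\le\theta<1$, so is the average of $f_k$ with $S_0\ge V_0$.*

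*Proof.* Let $u+v=d_k$ and $y=x_k+u=x_{k+1}-v$. Bound $f(y)$ from above at $x_k$ and from below at $x_{k+1}$. This gives
$$f_k-f_{k+1}\ge-(g_k,u)-(g_{k+1},v)-\tfrac L2\|u\|^2+\tfrac\ell2\|v\|^2 .$$
Substituting (9) and $(d_k,u-v)=\|u\|^2-\|v\|^2$, we get
$$2\alpha(f_k-f_{k+1})\ge\frac{\|s_{k+1}\|^2}D-\frac{\beta^2\|s_k\|^2}B+B\Big\|u-\frac{\beta s_k}B\Big\|^2-D\Big\|v-\frac{s_{k+1}}D\Big\|^2 .$$
Put
$$e_k=d_k-\frac{\beta s_k}B-\frac{s_{k+1}}D,$$
and choose $u=\frac{\beta s_k}B+\frac{De_k}{D-B}$, $v=\frac{s_{k+1}}D-\frac{Be_k}{D-B}$. Then
$$2\alpha(f_k-f_{k+1})\ge\frac{\|s_{k+1}\|^2}D-\frac{\beta^2\|s_k\|^2}B+\frac{BD}{D-B}\|e_k\|^2 . \tag{14}$$
Dropping the last term proves the theorem. ∎

Inequality (14) is the two-point interpolation inequality of [13], written in variables adapted to (2). The quantity $\|s_k\|^2$ is known as the dissipation of another discrete energy; see [14] and [15, eq. (6)]. Here it serves as the kinetic energy.

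For $L$-smooth functions the condition $\bar\theta\le1$ reads
$$\alpha L\le4(1-\beta)-\frac{2(1-\beta)^3}{1+\beta^2}. \tag{15}$$
This range contains both the range $\alpha L\le1-\beta^2$ of [1] and the classical range $\alpha L\le2(1-\beta)$ of [16]. For $\beta$ near $1$ it is almost twice as large. The proof of Theorem 2 in [1] also contains an inequality of the form (5), with the larger factor $\beta^2/(1-\alpha L)$.

### 4.2 Exact threshold for smooth functions

Let $0<\beta<1$, $\ell=-L$ and $h=\alpha L$, so that $B=b-h$ and $D=b+h$.

Call $\theta\in(0,1)$ *admissible for $L$-smooth functions* if there is a constant $c$ with the following property. For every $L$-smooth $f$ bounded from below, in any dimension, and all initial conditions, the average of $f_k$ with $S_0=f_0+c(\|d_{-1}\|^2+\|d_0\|^2)$ is non-increasing.

The function
$$H(z)=\Big(1-\frac\beta z\Big)\Big(1+z+\sqrt{2+2z^2}\Big)$$
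increases strictly from $0$ to $4(1-\beta)$ on $[\beta,1]$. For $h<4(1-\beta)$, define $r\in(\beta,1)$ by $H(r)=h$.

**Theorem 5.** *(a) Let $0<h\le2(1-\beta)$. A factor $\theta$ is admissible for $L$-smooth functions if and only if $\theta\ge\theta_L$, where*
$$\theta_L=\begin{cases}r^2,& \text{if }h\le(1-r)(1+\beta/r),\\[2mm] \beta^2\,\dfrac{2(1+\beta)+h}{2(1+\beta)-h},&\text{otherwise.}\end{cases}$$
*In particular, $\theta_L\to\beta^2$ as $h\to0$, and $\theta_L=\beta$ at $h=2(1-\beta)$.*

*(b) For every $h<4(1-\beta)$, all admissible factors are at least $r^2$. For $h\ge4(1-\beta)$, no factor is admissible.*

*Proof.* Put $w_k=s_{k+1}+\beta s_k-bd_k$, which equals $-\alpha(g_{k+1}-g_k)$, and
$$F_k=\|w_k\|^2+2h\,(d_k,s_{k+1}-\beta s_k)-h^2\|d_k\|^2 .$$
For $h<b$, expanding the squares gives
$$F_k=2h\Big(\frac{\|s_{k+1}\|^2}D-\frac{\beta^2\|s_k\|^2}B\Big)+BD\|e_k\|^2. \tag{16}$$
So (14) says that
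$$4\alpha h\,(f_k-f_{k+1})\ge F_k. \tag{17}$$

*Step 1. Scalar trajectories attain equality.* Let $d_{-1},\dots,d_N$ be real numbers such that
$$d_k>0\quad\text{and}\quad|w_k|\le hd_k\qquad\text{for }0\le k<N. \tag{18}$$
Take points $x_k$ with these increments. Put $g_k=(\beta d_{k-1}-d_k)/\alpha$ for $0\le k\le N$. By (18), for $0\le k<N$ we can write $d_k=u+v$ and $g_{k+1}-g_k=L(u-v)$ with $u,v\ge0$.

Set $f''=L$ on $[x_k,x_k+u]$ and $f''=-L$ on the rest of $[x_k,x_{k+1}]$. Set $f''=L$ outside $[x_0,x_N]$, and $f'(x_0)=g_0$. The resulting $f$ is $L$-smooth and bounded from below, and $f'(x_k)=g_k$. Hence the points form a trajectory of (2). Integration gives
$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})d_k+Luv,\qquad 4uv=d_k^2-w_k^2/h^2 .$$
This is equality in (17) for $0\le k<N$, for any $h>0$.

*Step 2. Proof of (b).* For $d_k=z^k$ with $\beta<z\le1$, we have $w_k=-(1-z)(1-\beta/z)z^k$ and $F_k=\Phi(z)z^{2k}$, where
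$$\Phi(z)=(1-z)^2(1-\beta/z)^2+2h(1+z)(1-\beta/z)-h^2 .$$
As a polynomial in $h$, this has the root $H(z)$ and a non-positive root. Therefore $\Phi(z)$ has the sign of $H(z)-h$.

If $\theta<r^2$, or if $h\ge4(1-\beta)$, we can choose $z\in(\beta,1)$ with $z^2>\theta$ and $\Phi(z)<0$. The last inequality implies (18). By Step 1 we obtain trajectories on which $f$ increases at every step. Keeping only the last term of the sum in (4), we get
$$S_N-f_N\le O(\theta^N)+\frac{\Phi(z)z^{2N-2}}{4\alpha h}<0$$
for large $N$. This proves (b).

From now on $h\le2(1-\beta)$, so $\bar\theta\le\beta<1$. Put
$$\xi=\beta/r,\qquad\delta=(1-r)(1-\xi),\qquad\Delta=h-(1-r)(1+\xi).$$
The equation $\Phi(r)=0$ becomes
$$h^2-\delta^2=2h(1+r)(1-\xi). \tag{19}$$

*Step 3. The case $\Delta\le0$.* By (b), it suffices to show that $r^2$ is admissible. Put $y_k=d_k-rd_{k-1}$. Then
$$w_k=-\delta d_k+y_{k+1}-\xi y_k,\qquad s_{k+1}-\beta s_k=(1+r)(1-\xi)d_k+y_{k+1}+\xi y_k .$$
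Introduce the positive numbers $U=h-\delta$, $W=\xi(h+\delta)$ and $T=W+rU$. By (19),
$$F_k=\|y_{k+1}-\xi y_k\|^2+2(d_k,\,Uy_{k+1}+Wy_k).$$

Let $\Pi_k=\|Ud_k+Wd_{k-1}\|^2/T$. We have $T\,\Pi_{k+1}=\|Td_k+Uy_{k+1}\|^2$ and $Tr^2\Pi_k=\|Td_k-Wy_k\|^2$. Hence
$$F_k-\Pi_{k+1}+r^2\Pi_k=\|y_{k+1}-\xi y_k\|^2+\frac{W^2}T\|y_k\|^2-\frac{U^2}T\|y_{k+1}\|^2. \tag{20}$$
By the Cauchy–Schwarz inequality,
$$\|y_{k+1}\|^2\le\Big(1+\frac T{(h+\delta)^2}\Big)\Big(\|y_{k+1}-\xi y_k\|^2+\frac{W^2}T\|y_k\|^2\Big).$$
So (20) is non-negative provided that $(h^2-\delta^2)^2\le4h\delta T$. By (19), this condition is equivalent to
$$(1+r)\,U\,(h+\delta)\le2(1-r)\,T .$$
It holds, because $\Delta\le0$ gives both $h+\delta\le2(1-r)$ and $T-(1+r)U=-(1-\xi)\Delta\ge0$.

By (17), inequality (5) now holds with $\theta=r^2$ and with $\Pi_k/(4\alpha h)$ in the role of $K_k$. So $r^2$ is admissible.

*Step 4. The case $\Delta>0$.* The factor $\bar\theta$ is admissible by Theorem 4. To exclude smaller factors, we build a trajectory with $e_k=0$ that ends with $s_N=0$. Let
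$$\chi(z)=(1+z)\Big(\frac zD+\frac\beta B\Big)-z .$$
Using $b=(1+r)(1+\xi)+\delta$ and then (19), we find
$$\frac{BD\,\chi(r)}r=h^2-b\delta-h(1+r)(1-\xi)=(1+r)(1-\xi)\Delta. \tag{21}$$
Thus $\chi(r)>0$, while $BD\,\chi(1)=h\,(h-2(1-\beta))\le0$. So $\chi$ has real roots with $r<z_-\le1\le z_+$.

Identity (16) for $d_k=z^k$ reads
$$z^2\Phi(z)=\frac{2h}D(1+z)^2(z^2-\bar\theta)+BD\,\chi(z)^2. \tag{22}$$
Since $z_->r$, we have $\Phi(z_-)>0$. Hence $z_-^2>\bar\theta$.

Fix $N$, and let $s_k$ solve the equation with characteristic polynomial $\chi$,
$$\frac{s_{k+1}+s_k}D+\frac{\beta(s_k+s_{k-1})}B=s_k,\qquad s_N=0,\quad s_{N-1}=1 .$$
Explicitly, $s_{N-j}=\sum_{i=0}^{j-1}z_-^{-i}z_+^{-(j-1-i)}>0$ for $j\ge1$. Define $d_k=\beta s_k/B+s_{k+1}/D$. Then
$$d_k+d_{k-1}=s_k,\qquad e_k=0,\qquad w_k=h\Big(\frac{s_{k+1}}D-\frac{\beta s_k}B\Big),$$
so (18) holds. By Step 1 and (16), the inequality of Theorem 4 is an equality along this trajectory for $k<N$.

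Moreover $d_{-1},d_0=O(Nz_-^{-N})$. For $\theta<\bar\theta$ and any fixed $c$, (6) gives
$$S_N-f_N\le O\big(N^2(\theta/z_-^2)^N\big)-\frac{\bar\theta-\theta}{2\alpha D}.$$
This is negative for large $N$, so $\theta$ is not admissible. ∎

For $2(1-\beta)<h<\min\{4(1-\beta),b\}$ we have only the lower bound $r^2$ and, when $\bar\theta<1$, the upper bound $\bar\theta$. They are close for $\beta$ near $1$. Indeed, identities (21) and (22) remain valid in this range, and $1-\xi\le h/2$, $|\Delta|\le4(1-\beta)$. Therefore
$$\bar\theta-r^2=\frac{r^2(1-\xi)^2\Delta^2}{2hB}\le\frac{8(1-\beta)^3}{B}.$$
For example, at $\beta=0.9$ some factor is admissible whenever $\alpha L\le0.3988$, by (15), and none is admissible when $\alpha L\ge0.4$.

### 4.3 Test for the parameters

Make the first step shorter:
$$x_1=x_0-\frac\alpha{1+\beta}\nabla f(x_0).$$
For Polyak's tuning this is the familiar first step $2/(L+\mu)$ of Chebyshev's method. It corresponds to $x_{-1}=x_1$, so $s_0=0$ and $K_0=0$ in Theorems 2 and 4. Start the average (3) from $S_0=f_0$, and raise an *alarm* when $f_k>S_k$. Neither $L$, nor $\mu$, nor the optimal value is needed.

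**Corollary.** *(a) Let $f$ be a quadratic function as in Section 3, and let $\theta=\beta^2$. If $\alpha L<2(1+\beta)$, there is no alarm. If $x_0$ has a nonzero component along an eigenvector with $\alpha\lambda>2(1+\beta)$, an alarm occurs.*

*(b) Let $f$ be $L$-smooth, and let $\theta=\beta>0$. If $\alpha L\le2(1-\beta)$, there is no alarm.*

*Proof.* The absence of alarms follows from Theorems 2 and 4. An unstable component satisfies $x_{k+1}=-\tau x_k-\beta x_{k-1}$ with $\tau>1+\beta$, and $|x_1|=\tau|x_0|/(1+\beta)>|x_0|$. By induction, $|x_{k+1}|\ge(\tau-\beta)|x_k|$ for $k\ge1$, so $f_k\to\infty$. Without an alarm we would have $f_k\le S_k\le S_0$ for all $k$. ∎

Thus, on quadratic functions and off the stability boundary, the test separates the natural oscillations of the method from divergence. This includes the accelerated parameters.

## 5 Conclusion

We found the amount of exponential smoothing that removes the non-monotone behavior of a stable difference equation. For the Heavy Ball method the factor is $\beta^2$ on quadratic functions. On smooth functions in the classical range of step sizes it is given by Theorem 5 and is at most $\beta$. On quadratic functions, with worst-case initial conditions, the Heavy Ball family is exactly the set of optimal compromises between speed and smoothing among stationary methods.

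Two problems remain open. The first is the exact threshold for $2(1-\beta)<\alpha L<4(1-\beta)$, where our bounds differ by $O((1-\beta)^3)$ as $\beta\to1$. The second is the exact threshold for convex functions, for which Theorem 4 gives only an upper bound.

## References

1. Danilova, M., Kulakova, A., Polyak, B.: Non-monotone behavior of the Heavy Ball method. arXiv:1811.00658
2. Polyak, B.T., Shcherbakov, P.S., Smirnov, G.: Peak effects in stable linear difference equations. J. Difference Equ. Appl. 24 (2018)
3. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4 (1964)
4. Mohammadi, H., Samuelson, S., Jovanović, M.R.: Transient growth of accelerated optimization algorithms. arXiv:2103.08017
5. Danilova, M., Malinovsky, G.: Averaged Heavy-Ball method. arXiv:2111.05430
6. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. 15 (2015)
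7. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14 (2004)
8. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
9. Pasechnyuk-Vilensky, D., Takáč, M.: Two answers on heavy-ball dynamics. arXiv:2610.09912
10. Hernanz, M.: The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310
11. Ugrinovskii, V., Petersen, I.R., Shames, I.: Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914
12. Wu, W., Chen, J., Jovanović, M.R., Georgiou, T.T.: Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. arXiv:1502.05666
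14. Orvieto, A.: An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799
15. Liu, K., Wu, Q., Sun, Z., Chen, M., Li, S., Qu, B.: Sharp initialization guarantees for the heavy-ball method. arXiv:2610.10369
16. Zavriev, S.K., Kostyuk, F.V.: Heavy-ball method in nonconvex optimization problems. Comput. Math. Model. 4 (1993)
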